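\documentclass[11pt]{article}
\usepackage{fullpage,amsfonts,amssymb,amsmath,amsthm,float}
\usepackage[breaklinks]{hyperref}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathcal G}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Pl}{\mathcal P}
\newcommand{\En}{\mathcal E}
\newcommand{\RA}{R_{\mathsf A}}
\newcommand{\RB}{R_{\mathsf B}}

\begin{document}

\title{The bounded-error quantum query complexity of tree size estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider the problem of estimating, within a factor $1\pm\delta$, the number of edges of a tree that can only be explored locally from its root. Given bounds $T$ on the size and $n$ on the depth, the quantum algorithm of Ambainis and Kokainis solves it with bounded error in $O(d\sqrt{nT}/\delta^{3/2})$ queries, where $d$ is the maximum degree.

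We give a bounded-error quantum algorithm that makes $O(\min\{T,\sqrt{nT/\delta}\})$ queries, whatever the degrees are. Like the earlier algorithm, it also works for layered directed acyclic graphs with access to in- and out-neighbors. We prove a matching lower bound for all $\delta\le 1/8$ and $3\le n\le T$. If $n\ge 3\log_2T$, the lower bound holds even for binary trees.

We obtain two further results:
\begin{itemize}
\item The bound $O(\sqrt{nT/\delta})$ holds for every connected undirected graph in which all vertices have effective resistance at most $n$ from the root, for a given $n\ge1$, provided that a neighbor query also returns the index of the edge at its other end.
\item The number of marked vertices in a backtracking tree of size $T$ and depth at most $n$ can be estimated within a factor $1\pm\delta$ with $O(\sqrt{nT}(\delta^{-1/2}+(\log\log T)^2))$ queries.
\end{itemize}
The algorithm samples $O(1/\delta)$ vertices, stores them classically, and runs a quantum walk on the graph in which these vertices are merged with the root.
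\end{abstract}

\section{Introduction}

The search tree of a backtracking algorithm is specified implicitly: we know its root, and we can compute the children of any vertex that we have reached. Its vertices have no ready-made numbering, so Grover search and quantum counting \cite{BHMT} do not apply directly. Montanaro \cite{Mon}, building on the quantum walk of Belovs \cite{Bel}, showed that a marked vertex in a tree of size $T$ and depth $n$ can nevertheless be detected with $O(\sqrt{nT})$ queries.

Ambainis and Kokainis \cite[Theorem 2]{AK} solved the corresponding counting problem. Given a size bound $T_0$, their algorithm estimates the number of edges of a tree, or of a layered directed acyclic graph (DAG), within a factor $1\pm\delta$ and with error probability $\epsilon$. It makes
\begin{equation}\label{eq:AK}
O\left(\frac{\sqrt{nT_0}}{\delta^{3/2}}\,d\,\log^2\frac1\epsilon\right)
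\end{equation}
queries, where $d$ is the maximum degree. It has been used as a subroutine for backtracking and game trees \cite{AK} and, recently, for exponential-time approximate counting \cite{CGMW}.

The factor $\delta^{-3/2}$ also appeared in algorithms for estimating effective resistances and span program witness sizes \cite{IJ,AP}. For those problems, Apers, Roland and Zhang \cite{ARZ} reduced it to $\delta^{-1}$ by means of the transducers of Belovs, Jeffery and Yolcu \cite{BJY}, and showed that this scaling is optimal in their setting. Their method carries over to the walk of \cite{AK}, so we take $\sqrt{nT_0}/\delta$ as the bound to beat. We show that tree size estimation is easier than that.

{\bf A faster algorithm.}
We replace \eqref{eq:AK}, in the same model, by
\[
O\left(\sqrt{\frac{nT_0}{\delta}}\,\log\frac1\epsilon\right).
\]
For constant $\epsilon$, this is less than the cost of traversing the tree whenever $\delta\gg n/T_0$. The bound \eqref{eq:AK} requires $\delta\gg(n/T_0)^{1/3}$ for a speedup, even on binary trees. The algorithm extends to undirected graphs, with effective resistance in place of depth, if edges can be reversed with one query. It keeps $O(1/\delta)$ vertices in a classical table. Our bounds count queries; the other operations are discussed in Section \ref{sec:impl}.

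{\bf A matching lower bound.}
For $\delta\le1/8$ and $3\le n\le T_0$, every bounded-error algorithm needs $\Omega(\min\{T_0,\sqrt{nT_0/\delta}\})$ queries, even on trees. In this range the complexity is therefore determined up to a constant factor, jointly in size, depth and precision.

{\bf Counting solutions.}
As an application, we estimate the number of marked vertices of a backtracking tree to relative error $\delta$ with $O(\sqrt{nT}(\delta^{-1/2}+(\log\log T)^2))$ queries. The bound holds however few of the vertices are marked.

{\bf The method and its sources.}
Merging a set $S$ of known vertices with the root does not change the number of edges. On the merged graph, the size can be estimated with $O(\sqrt H/\delta)$ queries, where $H$ bounds the time for a stationary random walk to hit $S$. For the root alone, $H$ may be of order $nT$. We show how to find a set of $O(k)$ vertices with $H=O(nT/k)$, using $O(\sqrt{nTk})$ queries in total. Each vertex is sampled by the walk on the graph merged so far, so later samples cost less than earlier ones. The total cost is $O(\sqrt{nTk}+\sqrt{nT/k}/\delta)$, and we take $k=1/\delta$. The main difficulty is that a cheap sample is not uniform, and can miss exactly those remote parts of the graph that keep $H$ large. We deal with this by drawing the length of each walk from a heavy-tailed distribution.

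Several ingredients come from earlier work. The walk with a light extra edge at the root is that of \cite{AK,Mon}. That such a walk transduces an exact reflection, with an electric flow as the catalyst, is shown by Cornelissen, Apers and Gribling \cite{CAG}; see also \cite{ARZ}. Eigenvalue estimation of a transduced rotation is from \cite{ARZ,BJY}. Our Lemmas \ref{lem:ee} and \ref{lem:rot} are versions of these results, proved here for completeness. Balancing a search phase against an estimation phase is known from quantum summation \cite{HN}: van Apeldoorn, Gribling and Nieuwboer \cite{AGN} use it to approximate a sum of $N$ directly addressable nonnegative numbers with $O(\sqrt{N/\delta})$ queries. Apers \cite{Ape} speeds up quantum walk sampling with a seed set, which is grown classically around the starting vertex. Lemma \ref{lem:energy} is the pivoted Cholesky update familiar from kernel quadrature (see, e.g., \cite{EM}). The factor $d$ is removed by the canonical-parent device of reverse search \cite{AF}.

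\section{Preliminaries}

\subsection{Setting}\label{sec:setting}

The input is a finite graph with at least one edge and without loops or parallel edges. The algorithm knows the name of a root $r$ and a number $n\ge1$. It learns everything else from black boxes, which it may query in superposition. We use three models, of which the first two are those of \cite{AK}.

{\bf Trees.} The input is a rooted tree $\T$ of depth at most $n$. The black boxes return the number of children of a vertex and its $i^{\rm th}$ child.

{\bf Layered DAGs.} The input is a DAG $\G$ whose vertices are all reachable from $r$ and lie in layers $0,1,\dots,n$, some of which may be empty. Each edge leads from one layer to the next. The black boxes return the in-degree, the out-degree, the $i^{\rm th}$ in-neighbor and the $i^{\rm th}$ out-neighbor of a vertex.

{\bf Graphs with ports.} The input is a connected undirected graph with vertex set $V$. The edges at a vertex $v$ are numbered from $1$ to its degree $d_v$, and a pair $(v,i)$ with $1\le i\le d_v$ is called an \emph{arc}. If the $i^{\rm th}$ edge at $v$ is the $j^{\rm th}$ edge at its other end $v'$, then $(v',j)$ is the \emph{reverse} of $(v,i)$. The black boxes return the degree of a vertex and the reverse of an arc. We assume that the effective resistance between $r$ and any vertex is at most $n$. In terms of the Laplacian $(Lh)(v)=\sum_{v'\sim v}(h(v)-h(v'))$, this says that
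\begin{equation}\label{eq:res}
(h(v)-h(r))^2\le n\cdot h^\top Lh\qquad\text{for all } v\in V \text{ and } h:V\to\mathbb R .
\end{equation}
Since $h^\top Lh$ is the sum of $(h(v)-h(v'))^2$ over all edges, the Cauchy--Schwarz inequality gives \eqref{eq:res} whenever all vertices are within distance $n$ of $r$.

\subsection{Notation}

We write $[a]=\{1,\dots,a\}$. From now on $T$ is the actual number of edges, and $T_0$ is a bound supplied to an algorithm. For a graph with ports, let $\pi(v)=d_v/(2T)$ and $\pi(Y)=\sum_{v\in Y}\pi(v)$.

The letter $S$ always denotes a set of vertices that contains $r$. Since the graph is connected, there is a unique function $g_S:V\to\mathbb R$ with
\begin{equation}\label{eq:g}
g_S(v)=0\quad(v\in S),\qquad (Lg_S)(v)=\pi(v)\quad(v\notin S).
\end{equation}
The \emph{energy} of $S$ is
\[
\En(S)=g_S^\top Lg_S=\sum_{v\in V}\pi(v)g_S(v).
\]
For intuition, $2T\En(S)$ is the expected time for a simple random walk started from $\pi$ to hit $S$.

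\subsection{Eigenvalue estimation with a catalyst}

We shall need an eigenvalue of a unitary $Q$ that we cannot apply directly. What we can apply is a unitary $W$ that acts as $Q$ in the presence of an additional vector, the catalyst, which it leaves unchanged. In the language of \cite{BJY}, $W$ is a transducer for $Q$.

\begin{lemma}\label{lem:ee}
Let $\Hs=\Hs_+\oplus\Hs_-$ be an orthogonal decomposition, and let $X$ act as $\pm I$ on $\Hs_\pm$. Let $W$ be a unitary on $\Hs$, let $Q$ be a unitary on a subspace $\Pl\subseteq\Hs_+$, and let $\Lambda:\Pl\to\Hs_-$ be a linear map with $\|\Lambda\|\le1$ such that
\begin{equation}\label{eq:trans}
W(\xi+\Lambda\xi)=Q\xi+\Lambda\xi\qquad\text{for all }\xi\in\Pl .
\end{equation}
Given a state in $\Pl$ and $\Delta\in(0,1]$, one can output a number $\hat\varphi\in(-\pi,\pi]$ that, with probability at least $0.99$, is within $\Delta$ of an eigenphase of $Q$ (modulo $2\pi$). This takes $O(1/\Delta)$ controlled applications of $W$ and $X$, and no knowledge of $\Pl$, $Q$ or $\Lambda$.
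\end{lemma}

\begin{proof} See Section \ref{sec:ee}. \end{proof}

\section{Results and algorithms}

\subsection{Results on size estimation}

We use the formulation of the problem from \cite{AK}.

{\bf Size estimation.} The algorithm receives a tree or a layered DAG, a positive integer $T_0$ and a precision $\delta\in(0,1)$. There is no promise that $T\le T_0$. It answers with a number $\hat T\in[T_0]$ or with ``more than $T_0$''. A number is \emph{$\delta$-correct} if $|\hat T-T|\le\delta T$. The answer ``more than $T_0$'' is $\delta$-correct if $(1+\delta)T>T_0$.

\begin{theorem}\label{thm:main}
Let $0<\delta<1$ and $0<\epsilon\le1/3$. For trees and for layered DAGs of depth at most $n$, with arbitrary degrees, there is a quantum algorithm that gives a $\delta$-correct answer with probability at least $1-\epsilon$ and makes
\[
O\left(\min\left\{T_0,\ \sqrt{\frac{nT_0}{\delta}}\,\log\frac1\epsilon\right\}\right)
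\]
queries.
\end{theorem}

We derive this from a result on graphs with ports, which needs no size bound and allows memory to be traded for queries.

\begin{theorem}\label{thm:graph}
Let $0<\delta<1$ and $1\le k\le1/\delta$. There is a quantum algorithm that receives $n,\delta,k$ and a graph with ports satisfying \eqref{eq:res}, and has the following property. With probability at least $0.95$, it outputs a real number $\hat T$ with $|\hat T-T|\le\delta T$ after making
\[
O\left(\frac1\delta\sqrt{\frac{nT}{k}}\right)
\]
queries and storing $O(k)$ vertices in a classical table. For $k=1/\delta$, the number of queries is $O(\sqrt{nT/\delta})$.
\end{theorem}

For constant $\epsilon$, Theorem \ref{thm:main} is optimal in the following range.

\begin{theorem}\label{thm:lower}
Let $T_0\ge32$, $3\le n\le T_0$ and $0<\delta\le1/8$. Suppose that a quantum algorithm gives a $\delta$-correct answer with probability at least $2/3$ on every tree with at most $T_0$ edges and depth at most $n$. Then it makes
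\[
\Omega\left(\min\left\{T_0,\ \sqrt{\frac{nT_0}{\delta}}\right\}\right)
\]
queries, even if it has all the black boxes of the DAG model. If $n\ge3\log_2T_0$, this holds already for trees in which every vertex has at most two children.
\end{theorem}

\begin{proof} See Section \ref{sec:lower}. \end{proof}

\subsection{Algorithm for graph size estimation}\label{sec:alg}

We now describe the algorithm of Theorem \ref{thm:graph}. Let $\Hs$ have an orthonormal basis consisting of the arcs $\ket{v,i}$ and one more state $\ket\star$. Let $X$ map each arc to its reverse and fix $\ket\star$, and let $\Hs_\pm$ be its $\pm1$-eigenspaces. For a set $S$ and a parameter $\rho>0$, put
\[
\ket{s_v}=\sum_{i=1}^{d_v}\ket{v,i},\qquad
\ket{s_S}=\frac1{\sqrt{2\rho}}\ket\star+\sum_{v\in S}\ket{s_v}.
\]
Thus $S$ is treated as a single vertex, to which $\star$ is attached. Let $\Pi$ project onto the span of the pairwise orthogonal vectors $\ket{s_S}$ and $\ket{s_v}$, $v\notin S$. One step of the walk is
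\[
W_{S,\rho}=\RB\RA,\qquad\text{where}\quad \RA=2\Pi-I,\quad \RB=X\,(I-2\ket\star\bra\star).
\]
Whenever we put a vertex into $S$, we query its degree and store it.

\begin{lemma}\label{lem:impl}
Controlled versions of $X$ and $W_{S,\rho}$ can be implemented with $O(1)$ queries.
\end{lemma}

\begin{proof} See Section \ref{sec:impl}. \end{proof}

The walk is used in three subroutines, which are listed as Algorithm \ref{alg:sub}. Algorithm \ref{alg:main} combines them.

\begin{algorithm}[H]
\caption{Subroutines}\label{alg:sub}
\smallskip
{\bf Rough.}
\begin{enumerate}
\item Let $\rho=10^4n$ and $W=W_{\{r\},\rho}$. Prepare $\ket\star$.
\item For $\tau=1,2,4,\dots$, perform a Hadamard test of $W^\tau$, without resetting the state between tests. (This is the measurement with operators $(I+W^\tau)/2$ and $(I-W^\tau)/2$.) The first time that the second outcome occurs, return $225\tau^2/\rho$.
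\end{enumerate}
{\bf Estimate$(S,\rho,M,\delta)$.}
\begin{enumerate}
\item Run the algorithm of Lemma \ref{lem:ee} for $W_{S,\rho}$ and $X$ on $\ket\star$, with $\Delta=\delta/(30\sqrt{\rho M})$.
\item Let $\hat\theta=|\hat\varphi|/2$. Return $\cot^2\hat\theta/(4\rho)$, or $1$ if $\hat\theta=0$.
\end{enumerate}
{\bf Sample$(S,\rho,M)$.}
\begin{enumerate}
\item Apply $W_{S,\rho}$ to $\ket\star$ a total of $t=\lceil\sqrt{\rho M}/2\rceil$ times, and measure.
\item If the outcome is an arc $(v,i)$, return $v$. Otherwise return $r$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[H]
\caption{Graph size estimation with parameters $n,\delta,k$}\label{alg:main}
\begin{enumerate}
\item Let $M_0$ be the output of {\bf Rough}, and let $M=\frac32\cdot{\bf Estimate}(\{r\},n,M_0,\frac13)$.
\item If $k>nM$, traverse the graph classically and return the exact number of edges.
\item Let $S=\{r\}$, $m=\lfloor\log_2k\rfloor$ and $E_i=n2^{-i}$. For $i=0,\dots,m-1$, perform the following \emph{round} $N_i=\lceil10^7\cdot2^{i}\cdot2^{(m-i)/4}\rceil$ times:
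\begin{enumerate}
\item choose an integer $j\ge0$ with probability $\frac34\cdot4^{-j}$;
\item add the vertex ${\bf Sample}(S,\,10^4\cdot9^jE_i,\,M)$ to $S$.
\end{enumerate}
\item Return ${\bf Estimate}(S,E_m,M,\delta)$.
\end{enumerate}
\end{algorithm}

\subsection{Analysis of Algorithm \ref{alg:main}}

The analysis rests on four lemmas, all proved in Section \ref{sec:analysis}. The first describes the effect of adding a vertex to $S$.

\begin{lemma}\label{lem:energy}
For every $S$ and every $x\in V$, we have $0\le\En(S)\le n$ and
\[
\En(S)-\En(S\cup\{x\})\ge\frac{g_S(x)^2}{n}.
\]
\end{lemma}

The second says that a set of low energy makes estimation cheap.

\begin{lemma}\label{lem:estimate}
Suppose that $\rho\ge\En(S)$, $4\rho T\ge1$, $M\ge T$ and $0<\delta<1$. Then ${\bf Estimate}(S,\rho,M,\delta)$ makes $O(\sqrt{\rho M}/\delta)$ queries, and with probability at least $0.99$ its output $\hat T$ satisfies $|\hat T-T|\le\delta T$.
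\end{lemma}

The third supplies an initial bound on $T$.

\begin{lemma}\label{lem:rough}
With probability at least $0.99$, {\bf Rough} makes $O(\sqrt{nT})$ queries and returns a number $M_0$ with $T\le M_0=O(T)$.
\end{lemma}

The fourth is the main step: a set of low energy can be found quickly.

\begin{lemma}\label{lem:grow}
Suppose that $T\le M\le2T$ and $1\le k\le nM$. Step 3 of Algorithm \ref{alg:main} produces a set $S$ of $O(k)$ vertices. With probability at least $0.98$, it makes $O(\sqrt{nTk})$ queries and $\En(S)\le E_m$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:graph}]
Write $B=\delta^{-1}\sqrt{nT/k}$. Since $k\le1/\delta$, we have $\sqrt{nTk}\le B$.

By Lemma \ref{lem:energy}, $\En(\{r\})\le n$. So, by Lemmas \ref{lem:estimate} and \ref{lem:rough}, with probability at least $0.98$ step 1 makes $O(\sqrt{nT})$ queries and gives $T\le M\le2T$. Assume that this happens.

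If $k>nM$, then $T<k$. The traversal stores $O(T)=O(k)$ vertices and makes $O(T)=O(\sqrt{Tk})=O(B)$ queries.

Otherwise, by Lemma \ref{lem:grow}, with probability at least $0.98$ step 3 makes $O(B)$ queries and gives $\En(S)\le E_m$. We have $1/M\le n/k\le E_m<2n/k$, and in particular $4E_mT\ge2$. By Lemma \ref{lem:estimate}, step 4 makes $O(\sqrt{E_mM}/\delta)=O(B)$ queries and succeeds with probability at least $0.99$. The failure probabilities add up to at most $0.05$.
\end{proof}

\subsection{From graphs to trees and DAGs}

The black boxes for a DAG do not tell us the position of an edge in the list at its other end. Searching for that position would introduce a dependence on the degree. We avoid the search by unfolding the DAG.

\begin{lemma}\label{lem:unfold}
For every tree or layered DAG of depth at most $n$ with $T$ edges, there is a tree with ports, of depth at most $n$ and with exactly $T$ edges, whose black boxes can be simulated with $O(1)$ queries.
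\end{lemma}

\begin{proof}
Call an edge $(v,v')$ \emph{primary} if $v$ is the first in-neighbor of $v'$. In a tree every edge is primary, and no query is needed to check this. Every vertex is the end of exactly one path of primary edges from $r$, found by following first in-neighbors backwards.

The vertices of the new tree are the directed paths from $r$ in which all edges, except possibly the last, are primary. The root is the empty path, and the parent of any other path is obtained by deleting its last edge. Each edge of the DAG is the last edge of exactly one such path, so the new tree has $T$ edges. Because of the layers, its depth is at most $n$.

We name a path $p$ by the list $(i_1,v_1),\dots,(i_\ell,v_\ell)$, where $v_0=r$ and $v_j$ is the $i_j^{\rm th}$ out-neighbor of $v_{j-1}$. Its number of children $c(p)$ is the out-degree of $v_\ell$ if $\ell=0$ or the last edge is primary, and is $0$ otherwise. Ports $1,\dots,c(p)$ lead to the children. If $\ell>0$, port $c(p)+1$ leads to the parent $p^-$. For $i\le c(p)$, the reverse of $(p,i)$ is $(p',c(p')+1)$, where $p'$ is $p$ extended by the $i^{\rm th}$ edge out of $v_\ell$. The reverse of $(p,c(p)+1)$ is $(p^-,i_\ell)$. All of these are computed with $O(1)$ queries.
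\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We work with the tree of Lemma \ref{lem:unfold}, which satisfies \eqref{eq:res}. A classical depth-first search, stopped after $T_0+1$ edges, gives the bound $O(T_0)$.

For the other bound, run Algorithm \ref{alg:main} with precision $\delta/2$ and $k=2/\delta$. There is an absolute constant $C$ such that, with probability at least $0.95$, it returns an estimate within $\delta T/2$ of $T$ after at most $C\sqrt{nT/\delta}$ queries. Call such a run good. We round the estimate to the nearest integer $\hat T$. As $T$ is an integer, this at most doubles the error. We answer ``more than $T_0$'' if $\hat T>T_0$, or as soon as the run is about to exceed $C\sqrt{nT_0/\delta}$ queries. Otherwise we answer $\max\{\hat T,1\}$.

A good run is cut off only if $T>T_0$. If it is not cut off, then $|\hat T-T|\le\delta T$. In that case $\hat T\ge1$, and $\hat T>T_0$ implies $(1+\delta)T>T_0$. So every good run gives a $\delta$-correct answer.

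Order the possible answers by placing ``more than $T_0$'' above all numbers. The $\delta$-correct answers form an interval in this order. By the Chernoff bound, the median of $O(\log(1/\epsilon))$ independent answers is $\delta$-correct with probability at least $1-\epsilon$.
\end{proof}

\subsection{Counting marked vertices}

Suppose that one more black box tells us whether a vertex of a tree is marked. In a backtracking tree, the marked vertices are the solutions.

\begin{corollary}\label{cor:count}
Let $\T$ be a tree of depth at most $n$ with $T\ge4$ edges and $K$ marked vertices. Given $n$ and $\delta\in(0,1)$, but not $T$ or $K$, a quantum algorithm can, with probability at least $3/4$, output $\hat K$ with $|\hat K-K|\le\delta K$ after
\[
O\left(\sqrt{nT}\left(\delta^{-1/2}+(\log\log T)^2\right)\right)
\]
queries.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:unfold}, Theorem \ref{thm:graph} applies to trees. Use it with precision $1/3$ to find an integer $M$ with $T\le M\le2T$. Let $\T_D$ be $\T$ with $D$ new leaves attached to every marked vertex. It has $T+DK$ edges and depth at most $n+1$, and its black boxes cost $O(1)$ queries.

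To \emph{test} $D$, apply Theorem \ref{thm:main} to $\T_D$ with $T_0=4M$ and precision $1/3$. A correct answer ``more than $T_0$'' implies $T+DK>3M$, and so $DK>2M$. A correct numerical answer implies $DK\le6M$.

Let $J$ be the least integer with $2^J>6M$, and test $D=2^J$. If the answer is numerical, then $K=0$ and we stop. Otherwise the pair $(a,b)=(0,J)$ satisfies $2^aK\le6M$ and $2^bK>2M$. Testing $2^{\lfloor(a+b)/2\rfloor}$ lets us halve the interval while keeping both inequalities. When $b=a+1$, the value $D=2^a$ satisfies $M<DK\le6M$. There are at most $q=1+\lceil\log_2J\rceil=O(\log\log T)$ tests. We run each with error probability $1/(10q)$, at a total cost of $O(\sqrt{nT}\,q\log q)$ queries.

Finally, use Theorem \ref{thm:graph} to estimate $T\le M$ and $T+DK\le7M$ with precision $\delta/8$. This takes $O(\sqrt{nT/\delta})$ queries. The difference of the estimates is within $\delta M<\delta DK$ of $DK$, and we divide it by $D$. The total failure probability is at most $3\cdot0.05+0.1=1/4$.
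\end{proof}

\section{Proof of Lemma \ref{lem:ee}}\label{sec:ee}

Let $\xi\in\Pl$ be the given state, and write $\xi_t=Q^t\xi$. Ordinary eigenvalue estimation \cite{CEMM,BHMT} prepares
\begin{equation}\label{eq:pe}
\frac1{\sqrt N}\sum_{t=1}^N\ket{t\bmod N}\otimes\xi_t
\end{equation}
and measures the first register in the Fourier basis. For a suitable $N=O(1/\Delta)$, this gives an eigenphase of $Q$ to within $\Delta$ with probability at least $0.995$. It therefore suffices to prepare \eqref{eq:pe} with error $10^{-3}$ in norm. We use the composition and simulation of transducers from \cite{BJY}. An operation on other registers can be conditioned on $\Hs_+$ with two controlled applications of $X$, which compute and uncompute a flag.

Fix $t\in[N]$ and add a clock register with values modulo $t$. Let $U_t$ first apply $W$, and then add $1$ to the clock conditioned on $\Hs_+$. Put
\[
\chi=\sum_{c=1}^{t-1}\xi_c\ket c+\sum_{c=0}^{t-1}\Lambda\xi_c\ket c .
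\]
Then $\|\chi\|^2\le2N$, and $\chi$ is orthogonal to $\mathcal F=\Hs_+\otimes\ket0$. Applying \eqref{eq:trans} for each clock value gives
\[
U_t(\xi\ket0+\chi)=\xi_t\ket0+\chi .
\]

Add a counter register with values modulo $q=8\cdot10^6N$. One iteration applies $U_t$ conditioned on the counter being $0$, and then adds $1$ to the counter conditioned on $\mathcal F$. For $0\le s\le q$, let
\[
\Psi_s=\frac1{\sqrt q}\left(\sum_{j=1}^{s}\xi_t\ket0\ket{j}+\sum_{j=s+1}^{q}\xi\ket0\ket{j}+\chi\ket0\right),
\]
where the counter value $q$ is read as $0$. For $s<q$, the part of $\Psi_s$ with counter $0$ is $(\xi\ket0+\chi)/\sqrt q$. So one iteration maps $\Psi_s$ to $\Psi_{s+1}$.

Let $\ket\omega$ be the uniform superposition of counter values. The vectors $\Psi_0$ and $\Psi_q$ are at distance $\|\chi\|/\sqrt q$ from $\xi\ket0\ket\omega$ and $\xi_t\ket0\ket\omega$, respectively. By unitarity, $q$ iterations map $\xi\ket0\ket\omega$ to within $2\sqrt{2N/q}=10^{-3}$ of $\xi_t\ket0\ket\omega$.

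The number $t$ enters this circuit only as the modulus of the clock. We can thus run it on a uniform superposition over $t$, with $O(q)=O(1/\Delta)$ controlled applications of $W$ and $X$ in total. The errors for different $t$ are orthogonal, so the result is within $10^{-3}$ of the state \eqref{eq:pe} tensored with $\ket0\ket\omega$. \qed

\section{Implementing the walk}\label{sec:impl}

\begin{proof}[Proof of Lemma \ref{lem:impl}]
Write $\bar a$ for the reverse of an arc $a$. A query, a swap and a second query perform
\[
\ket a\ket0\mapsto\ket a\ket{\bar a}\mapsto\ket{\bar a}\ket a\mapsto\ket{\bar a}\ket0 .
\]
Doing this unless the state is $\ket\star$ implements $X$, and hence $\RB$.

The operator $-\RA$ is the product of the commuting reflections that negate the vectors $\ket{s_S}$ and $\ket{s_v}$, $v\notin S$. The vector $\ket{s_S}$ is determined by the stored table, so its reflection needs no queries. The remaining reflections are performed together. On an arc $(v,i)$ with $v\notin S$, we query $d_v$, negate the uniform superposition over $[d_v]$ in the register holding $i$, and uncompute $d_v$. All of these operations can be controlled.
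\end{proof}

{\bf Note on other operations.} Keep $S$ as a sorted table, with prefix sums of the degrees. Testing membership in $S$ and preparing $\ket{s_S}$ then reduce to binary searches. A step of the walk thus takes $O(\log(2k))$ table look-ups in superposition, together with arithmetic on vertex names and counters. The table changes only between runs of the walk, so read-only quantum access to classical memory is enough. Without such access, a look-up costs $O(k)$ operations on table entries, and a smaller $k$ in Theorem \ref{thm:graph} may be preferable.

The names used in Lemma \ref{lem:unfold} are longer than the original ones by a factor of $O(n)$. To keep the original names, one can instead apply Theorem \ref{thm:graph} to the undirected graph underlying the DAG. An arc is then reversed by exact Grover search \cite{BHMT} in a neighbor list, which multiplies the number of queries by $O(\sqrt d)$ for a given degree bound $d$.

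\section{Analysis of the algorithm for graph size estimation}\label{sec:analysis}

\subsection{Energy of a set of vertices}

\begin{proof}[Proof of Lemma \ref{lem:energy}]
Let $g=g_S$. Clearly $\En(S)=g^\top Lg\ge0$. Since $g(r)=0$, inequality \eqref{eq:res} gives $|g(v)|\le\sqrt{n\En(S)}$ for all $v$. Averaging over $\pi$ gives $\En(S)\le\sqrt{n\En(S)}$, so $\En(S)\le n$.

Let $S'=S\cup\{x\}$ and $g'=g_{S'}$. The function $g'$ vanishes on $S$, and $Lg=\pi$ outside $S$. Therefore $g'^\top Lg=\sum_v\pi(v)g'(v)=\En(S')$. For $h=g-g'$ we obtain
\[
h^\top Lh=\En(S)-2\En(S')+\En(S')=\En(S)-\En(S').
\]
Now apply \eqref{eq:res}, using $h(r)=0$ and $h(x)=g(x)$.
\end{proof}

\subsection{The rotation performed by the walk}

Fix $S$ and $\rho$, and write $W=W_{S,\rho}$. Define the unit vector $\ket u$ and the angle $\theta\in(0,\pi/2)$ by
\[
\ket u=\frac1{\sqrt{2T}}\sum_{v\in V}\ket{s_v},\qquad \tan\theta=\frac1{2\sqrt{\rho T}} .
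\]
Let $\Pl\subseteq\Hs_+$ be the plane spanned by $\ket\star$ and $\ket u$. Let $Q$ be its rotation by $2\theta$, oriented so that
\begin{equation}\label{eq:Qt}
Q^t\ket\star=\cos(2t\theta)\ket\star+\sin(2t\theta)\ket u .
\end{equation}
If $4\rho T\ge1$, then $\theta\le\pi/4$, and hence $\frac\pi4\tan\theta\le\theta\le\tan\theta$. This gives
\begin{equation}\label{eq:theta}
\frac1{3\sqrt{\rho T}}\le\frac{\pi}{8\sqrt{\rho T}}\le\theta\le\frac1{2\sqrt{\rho T}} .
\end{equation}
The rotation $Q$ does not depend on $S$. The next lemma shows that $S$ affects only the catalyst.

\begin{lemma}\label{lem:rot}
There is a linear map $\Lambda:\Pl\to\Hs_-$ with $\|\Lambda\|^2\le\En(S)/\rho$ such that $W(\xi+\Lambda\xi)=Q\xi+\Lambda\xi$ for all $\xi\in\Pl$.
\end{lemma}

\begin{proof}
Consider the orthonormal basis
\[
\ket\phi=\sin\theta\ket\star+\cos\theta\ket u,\qquad
\ket{\phi^\perp}=\cos\theta\ket\star-\sin\theta\ket u
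\]
of $\Pl$. The vector $\ket\phi$ is proportional to $\ket{s_S}+\sum_{v\notin S}\ket{s_v}$, so $\RA\ket\phi=\ket\phi$.

Let $\ket f$ be the vector whose coefficient on the arc from $v$ to $v'$ is $g_S(v)-g_S(v')$, and whose coefficient on $\ket\star$ is $0$. Then $\ket f\in\Hs_-$, $\|f\|^2=2\En(S)$ and $\braket{s_v}f=(Lg_S)(v)$. Put
\[
\ket y=\ket\star-\tan\theta\ket u+\frac1{\sqrt{2\rho}}\ket f .
\]
For every vertex $v$,
\[
\braket{s_v}y=\frac{(Lg_S)(v)-\pi(v)}{\sqrt{2\rho}} .
\]
By \eqref{eq:g}, this is $0$ for $v\notin S$. The entries of $Lg_S$ add up to $0$, so the sum of these inner products over all $v$, and hence over $v\in S$, is $-1/\sqrt{2\rho}$. It follows that $\braket{s_S}y=0$ as well. Thus $\RA\ket y=-\ket y$.

Define $\Lambda\ket\phi=0$ and $\Lambda\ket{\phi^\perp}=\frac{\cos\theta}{\sqrt{2\rho}}\ket f$. Then $\|\Lambda\|^2\le\En(S)/\rho$ and $\ket{\phi^\perp}+\Lambda\ket{\phi^\perp}=\cos\theta\ket y$. By linearity,
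\[
\RA(\xi+\Lambda\xi)=(2\ket\phi\bra\phi-I)\xi-\Lambda\xi\qquad(\xi\in\Pl).
\]
The operator $\RB$ acts as $-I$ on $\Hs_-$ and as $2\ket u\bra u-I$ on $\Pl$. Finally, $(2\ket u\bra u-I)(2\ket\phi\bra\phi-I)=Q$ on $\Pl$.
\end{proof}

The subroutines {\bf Rough} and {\bf Sample} apply plain powers of $W$. To analyze them, let $J:\Pl\to\Hs$ be the map $J\xi=\xi+\Lambda\xi$. Lemma \ref{lem:rot} says that $WJ-JQ=\Lambda(I-Q)$, so
\begin{equation}\label{eq:inter}
\|WJ-JQ\|\le2\|\Lambda\|\sin\theta .
\end{equation}
Telescoping gives $\|W^tJ-JQ^t\|\le2t\theta\|\Lambda\|$. Removing the two occurrences of $J$ costs at most $\|\Lambda\|$ each, and therefore
\begin{equation}\label{eq:plain}
\bigl\|W^t\ket\star-Q^t\ket\star\bigr\|\le(2+2t\theta)\sqrt{\En(S)/\rho}\,.
\end{equation}

\subsection{The precise estimate}

\begin{proof}[Proof of Lemma \ref{lem:estimate}]
Since $\rho\ge\En(S)$, Lemma \ref{lem:rot} gives $\|\Lambda\|\le1$. Also $\Delta\le1$, because $\rho M\ge1/4$. So Lemma \ref{lem:ee} applies, and the number of queries is $O(1/\Delta)=O(\sqrt{\rho M}/\delta)$.

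The eigenphases of $Q$ are $\pm2\theta$, with $2\theta\le\pi/2$. By \eqref{eq:theta} and $M\ge T$, we have $\Delta\le\delta\theta/10$. Hence $|\hat\theta-\theta|\le\delta\theta/20$ with probability at least $0.99$. In that case, every $x$ between $\theta$ and $\hat\theta$ satisfies
\[
\sin2x\ge\sin2\theta-\frac\theta{10}\ge\left(\frac4\pi-\frac1{10}\right)\theta\ge\theta .
\]
The derivative of $\ln\cot^2x$ is $-4/\sin2x$, and $T=\cot^2\theta/(4\rho)$. So $|\ln(\hat T/T)|\le\frac4\theta\cdot\frac{\delta\theta}{20}=\frac\delta5$, which implies $|\hat T-T|\le\delta T$.
\end{proof}

\subsection{The rough estimate}

\begin{proof}[Proof of Lemma \ref{lem:rough}]
Here $\rho=10^4n$, so $4\rho T\ge1$, and $\eta=\|\Lambda\|\le0.01$ by Lemmas \ref{lem:energy} and \ref{lem:rot}. Call an eigenphase $\varphi\in(-\pi,\pi]$ of $W$ \emph{good} if $\theta\le|\varphi|\le3\theta$. Let $P$ project onto the span of the eigenvectors whose eigenphases are not good.

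The vectors $\xi_\pm=(\ket\star\mp i\ket u)/\sqrt2$ satisfy $Q\xi_\pm=e^{\pm2i\theta}\xi_\pm$. By \eqref{eq:inter},
\[
\|(W-e^{\pm2i\theta})J\xi_\pm\|\le2\eta\sin\theta .
\]
If $\varphi$ is not good, then $|e^{i\varphi}-e^{\pm2i\theta}|\ge2\sin(\theta/2)$. Hence $\|PJ\xi_\pm\|\le\eta\sin\theta/\sin(\theta/2)\le2\eta$, and $\|P\xi_\pm\|\le3\eta$. As $\ket\star=(\xi_++\xi_-)/\sqrt2$, we get $\|P\ket\star\|^2\le18\eta^2<0.002$.

All measurement operators in {\bf Rough} are functions of $W$. The final value of $\tau$ is thus distributed as if an eigenphase $\varphi$ had been measured at the start. This $\varphi$ is good with probability at least $0.998$. Given $\varphi$, the test of $W^{2^l}$ stops the procedure with probability $\sin^2(2^{l-1}\varphi)\le4^l\varphi^2/4$. Summing a geometric series gives
\[
\Pr\left[\tau\le\frac1{10|\varphi|}\right]\le\frac43\cdot\frac1{400}=\frac1{300}.
\]
In the other direction, for $a\ge0$,
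\[
\Pr[\tau\ge2^a]=\prod_{l=0}^{a-1}\cos^2(2^{l-1}\varphi)
=\frac{\sin^2(2^{a-1}\varphi)}{4^a\sin^2(\varphi/2)}\le\frac{\pi^2}{4^a\varphi^2},
\]
so $\Pr[\tau\ge100/|\varphi|]<0.001$.

Altogether, $1/(30\theta)\le\tau\le100/\theta$ with probability at least $0.99$. By \eqref{eq:theta}, this implies $\sqrt{\rho T}/15\le\tau\le300\sqrt{\rho T}$. The output $225\tau^2/\rho$ is then at least $T$ and is $O(T)$. The number of walk steps is less than $2\tau=O(\sqrt{nT})$.
\end{proof}

\subsection{Sampling a vertex}

We do not need the output of {\bf Sample} to be close to $\pi$. It suffices that every large enough set is hit with a constant fraction of its stationary probability.

\begin{lemma}\label{lem:sample}
Let $T\le M\le2T$ and $\rho M\ge1$. Then ${\bf Sample}(S,\rho,M)$ makes at most $\sqrt{\rho M}$ walk steps. For every $Y\subseteq V$ with $\pi(Y)\ge576\,\En(S)/\rho$, it returns a vertex of $Y$ with probability at least $\pi(Y)/36$.
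\end{lemma}

\begin{proof}
Since $\rho M\ge1$, we have $\sqrt{\rho M}/2\le t\le\sqrt{\rho M}$ and $4\rho T\ge2$. By \eqref{eq:theta}, $\pi/8\le2t\theta\le\sqrt2$, and so $\sin(2t\theta)\ge1/3$. Let $P_Y$ project onto the arcs $(v,i)$ with $v\in Y$. Then $P_Y\ket\star=0$ and $\|P_Y\ket u\|^2=\pi(Y)$. By \eqref{eq:Qt} and \eqref{eq:plain},
\[
\|P_YW^t\ket\star\|\ge\frac13\sqrt{\pi(Y)}-4\sqrt{\En(S)/\rho}\ge\frac16\sqrt{\pi(Y)} .\qedhere
\]
\end{proof}

\subsection{Growing the set $S$}

The energy may be carried by a small set of vertices on which $g_S$ is large. Lemma \ref{lem:sample} covers such a set only when $\rho$ is large, that is, when the walk is long. However, by Lemma \ref{lem:energy}, the gain from hitting the set is quadratic in $g_S$. For this reason long walks are needed only rarely.

\begin{lemma}\label{lem:round}
Let $T\le M\le2T$, and consider one round of step 3 with $E=E_i\ge1/M$. Its expected number of walk steps is at most $300\sqrt{EM}$. If $E/2<\En(S)\le E$ at the start of the round, then the round decreases the energy by at least $E^2/(11520\,n)$ in expectation.
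\end{lemma}

\begin{proof}
Let $\rho_j=10^4\cdot9^jE$. By Lemma \ref{lem:sample}, the expected number of steps is at most
\[
\sum_{j\ge0}\frac34\cdot4^{-j}\cdot100\cdot3^j\sqrt{EM}=300\sqrt{EM}.
\]

For $j\ge0$, let $Y_j=\{v: g_S(v)>6^jE/4\}$. Every vertex $v$ satisfies
\[
g_S(v)\le\frac E4+\sum_{j:\,v\in Y_j}(6^{j+1}-6^j)\frac E4 .
\]
Averaging over $\pi$ gives
\[
\frac E2<\En(S)\le\frac E4+\frac{5E}4\sum_{j\ge0}6^j\pi(Y_j),
\]
so $\sum_j6^j\pi(Y_j)>1/5$. Since $\sum_j6^j\cdot9^{-j}/15=1/5$, there is an index $j$ with $\pi(Y_j)>9^{-j}/15$. Fix such an index.

We have $576\,\En(S)/\rho_j\le0.0576\cdot9^{-j}<\pi(Y_j)$. So, if the round chooses $j$, then by Lemma \ref{lem:sample} it adds a vertex of $Y_j$ with probability at least $9^{-j}/540$. By Lemma \ref{lem:energy}, such a vertex decreases the energy by at least $36^jE^2/(16n)$, and no vertex increases it. The expected decrease is therefore at least
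\[
\frac34\cdot4^{-j}\cdot\frac{9^{-j}}{540}\cdot\frac{36^jE^2}{16n}=\frac{E^2}{11520\,n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:grow}]
For all $i\le m$ we have $E_i\ge n/k\ge1/M$, so Lemma \ref{lem:round} applies to every round. We refer to the $N_i$ rounds with a given $i$ as stage $i$.

{\bf Correctness.} Initially $\En(S)\le n=E_0$. Condition on any history after which stage $i$ starts with $\En(S)\le E_i$. Let $p_i$ be the probability that the stage ends with $\En(S)>E_{i+1}=E_i/2$. The energy never increases, so each round of the stage starts with $E_i/2<\En(S)\le E_i$ with probability at least $p_i$. The total decrease during the stage is at most $E_i$. By Lemma \ref{lem:round},
\[
N_i\,p_i\,\frac{E_i^2}{11520\,n}\le E_i,
\qquad\text{and so}\qquad
p_i\le\frac{11520\cdot2^i}{N_i}\le\frac{11520}{10^7}\,2^{-(m-i)/4}.
\]
Since $\sum_{s\ge1}2^{-s/4}<6$, these bounds add up to less than $0.01$. Hence $\En(S)\le E_m$ at the end with probability at least $0.99$.

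{\bf Size and query complexity.} Each round adds at most one vertex, and the number of rounds is
\[
\sum_{i<m}N_i=O\left(2^{m/4}\sum_{i<m}2^{3i/4}\right)=O(2^m)=O(k).
\]
The expected number of walk steps is at most
\[
\sum_{i<m}300N_i\sqrt{nM2^{-i}}=O\left(\sqrt{nM}\,2^{m/4}\sum_{i<m}2^{i/4}\right)=O\left(\sqrt{nTk}\right).
\]
By Markov's inequality, the number of steps exceeds $100$ times this bound with probability at most $0.01$. Each step costs $O(1)$ queries. Each round makes at least one step, which also pays for querying the degree of the new vertex.
\end{proof}

\section{Proof of the lower bound}\label{sec:lower}

We use the following special case of the adversary bound of Ambainis \cite{Amb}. Let $A$ and $A'$ be disjoint nonempty sets of bit strings of the same length. Suppose that each string of $A$ is at Hamming distance one from at least $a$ strings of $A'$, and each string of $A'$ is at distance one from at least $a'$ strings of $A$. Then distinguishing $A$ from $A'$, with any fixed error probability below $1/2$, takes $\Omega(\sqrt{aa'})$ quantum queries. The hard problem will be counting, as in \cite{NW}, with each input bit replaced by a parity that is encoded in a path.

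\begin{proof}[Proof of Theorem \ref{thm:lower}]
Set
\[
\ell=\left\lceil\frac n{32}\right\rceil,\qquad
N=\left\lfloor\frac{T_0}{8\ell}\right\rfloor,\qquad
s=\min\left\{\left\lfloor\frac N2\right\rfloor,\left\lfloor\frac1{8\delta}\right\rfloor\right\},\qquad
B=\left\lfloor\frac{T_0}{2s}\right\rfloor .
\]
The assumptions give $\ell\le n/3$ and $\ell\le T_0/16$, so $N\ge2$ and $s\ge1$. Also $T_0/(2s)\ge8$, so $B>T_0/(4s)\ge2\delta T_0$.

{\bf The trees.} For a matrix $x\in\{0,1\}^{N\times\ell}$, consider the following forest.
\begin{itemize}
\item There are vertices $(b,j,c)$ for $b\in[N]$, $0\le j\le\ell$ and $c\in\{0,1\}$. For $j\in[\ell]$, the only child of $(b,j-1,c)$ is $(b,j,c\oplus x_{b,j})$.
\item A fixed \emph{top tree} with root $r$ and at most $2N$ edges has the leaves $(b,0,0)$, $b\in[N]$.
\item Each vertex $(b,\ell,1)$ is the root of its own copy of a fixed \emph{bottom tree} with $B$ edges. Each vertex $(b,\ell,0)$ is a leaf.
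\end{itemize}
Let $\T_x$ be the component of $r$. If the top and bottom trees are stars, its depth is at most $\ell+2\le n$. If $n\ge3\log_2T_0$, we take balanced binary trees instead, and the depth is at most $\ell+2\log_2T_0\le n$.

The black boxes answer according to the forest. Each answer, including an answer about an in-neighbor, depends on at most one bit of $x$, whose position is determined by the query. So each query can be simulated with two queries to $x$.

{\bf The reduction.} The path from $(b,0,0)$ reaches a bottom tree exactly when row $b$ of $x$ has odd parity. If $w(x)$ is the number of odd rows, then $\T_x$ has $F+Bw(x)$ edges, where $F\le2N+N\ell\le3T_0/8$ does not depend on $x$.

Let $A=\{x:w(x)=s-1\}$ and $A'=\{x:w(x)=s\}$. For these inputs $T\le7T_0/8$, so $(1+\delta)T<T_0$, and ``more than $T_0$'' is not $\delta$-correct. The two possible sizes differ by $B>2\delta T_0$, so no number is $\delta$-correct for both. A size estimation algorithm therefore distinguishes $A$ from $A'$.

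{\bf The bound.} Flipping any bit in an even row takes an element of $A$ to $A'$, and flipping any bit in an odd row takes an element of $A'$ to $A$. So we may take $a=\ell(N-s+1)\ge\ell N/2$ and $a'=\ell s$. We have $\ell=\Theta(n)$, $\ell N=\Theta(T_0)$ and $s=\Theta(\min\{N,1/\delta\})$. The number of queries is therefore
\[
\Omega\left(\ell\sqrt{Ns}\right)=\Omega\left(\min\left\{\ell N,\ \ell\sqrt{N/\delta}\right\}\right)=\Omega\left(\min\left\{T_0,\ \sqrt{nT_0/\delta}\right\}\right).\qedhere
\]
\end{proof}

{\bf Note.} The model does not prescribe what a black box does on a string that names no vertex of the input. Our black boxes use this freedom on the other components of the forest. The theorem remains true if such strings must be rejected.

To see this, rename the $z=O(T_0^2)$ vertices of the forest by a random injection into a set of $Z$ strings, and reject all unused strings. Fix $x$ and the names of the vertices of $\T_x$. This fixes the black boxes that reject everything outside $\T_x$. Any given string is the name of a forest vertex outside $\T_x$ with probability at most $z/(Z-z)$, and the two kinds of black boxes differ only on those names. By the hybrid argument \cite{BBBV}, the final states of a $q$-query algorithm under the two kinds are at expected distance at most $2q\sqrt{z/(Z-z)}$. For $q\le T_0$ and a large enough $Z=\mathrm{poly}(T_0)$, the reduction thus still succeeds with probability at least $0.6$.

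\section{Conclusion}

We have shown that the bounded-error quantum query complexity of estimating the size of a tree or a layered DAG is $\Theta(\min\{T_0,\sqrt{nT_0/\delta}\})$, for $\delta\le1/8$ and $3\le n\le T_0$. The gain over a $1/\delta$ dependence comes from spending part of the queries on shortening the hitting time of the graph before measuring its size. The following questions remain open.

\begin{enumerate}
\item {\bf Is the table necessary?} With $O(k)$ stored vertices, Theorem \ref{thm:graph} uses $O(\delta^{-1}\sqrt{nT/k})$ queries. Can an algorithm with polylogarithmic memory do better than $\sqrt{nT}/\delta$?
\item {\bf Small error probability.} We have not shown that the factor $\log(1/\epsilon)$ in Theorem \ref{thm:main} is needed. For sums of directly addressable numbers, a factor $\sqrt{\log(1/\epsilon)}$ suffices \cite{AGN}. Does it suffice for trees?
\item {\bf Other uses of the merged graph.} Lemma \ref{lem:grow} reduces the bound on the hitting time of the root by a factor of order $k$, and the set $S$ can be reused. Which other quantum walk algorithms benefit from this preprocessing?
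\end{enumerate}

\end{document}
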